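\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[linesnumbered,boxed]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\lca}{lca}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\leaves}{leaves}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Hierarchical Clustering via Sweep Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{RP16} showed that the cost function of \citet{Das16} for hierarchical
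clustering can be approximated within a factor \(O(\log n)\) by rounding a
spreading metric LP. We give a short, self-contained proof of their theorem. To
split a cluster, we sort its points by LP distance from the point of largest
fractional degree and cut off the best prefix. The analysis consists of a
telescoping sum, one use of the spreading constraint per cluster, and an
induction. It needs no bound on the radius or size of the pieces, and no
theorem on sparsest cuts, balanced separators or tree embeddings. The rounding
is deterministic, has no parameters, and returns a tree of cost at most
\(8(1+\ln n)\) times the LP value. We extend the argument to the generalized
cost function when the scaling function is doubling, and show that the LP has
integrality gap \(\Omega(n)\) when it is exponential.
\end{abstract}

\section{Introduction}
A \emph{hierarchical clustering} organizes \(n\) data points into nested
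clusters, from the whole set down to single points. \citet{Das16} proposed to
score such a hierarchy by letting each pair of points pay its similarity times
the size of the smallest cluster that contains the pair. He proved that
recursive splitting with an \(\alpha_n\)-approximation for Sparsest Cut comes
within a factor \(O(\alpha_n\log n)\) of the optimum.

\citet{RP16} lowered the factor to \(O(\log n)\). Their main theorem
(Theorem~4.9 and Corollary~4.10 of the arXiv version) says that a certain linear
program, with one metric or \emph{layer} for each cluster size, can be rounded
deterministically at a loss of \(O(\log n)\). To prove it they characterize the
ultrametrics that come from hierarchies and encode these in an integer program.
They then partition the layers into small balls by sphere growing, shift the
layers to repair the violated size bounds, and recover a tree from the result.

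In this work we obtain the same conclusion, for the same linear program, with a
different rounding whose complete analysis takes about a page.

\subsection{Related Work}
Two other routes to an \(O(\log n)\) approximation are known, and both rest on a
separate partitioning theorem. The first is due to \citet{CC17} and,
independently, \citet{CKMM19}, who showed that recursive Sparsest Cut loses only
\(O(\alpha_n)\). Their reductions are short, and this is the simplest earlier
proof that we know. To complete it one needs the theorem of \citet{LR99}, which
has its own relaxation and rounding. With the algorithm of \citet{ARV09} the
same route gives the better factor \(O(\sqrt{\log n})\), which we do not attempt
to match.

The second route passes a spreading metric to a general rounding theorem.
\citet{CC17} do this with the framework of \citet{ENRS00} and a decomposition
theorem of \citet{Bar04}; the tree embeddings of \citet{FRT04} can serve the
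same purpose. For a more general problem, \citet{SD26} round a layered LP by
calling the separator algorithm of \citet{ENRS99} in every cluster.

We borrow several ideas from this literature. Lemma~\ref{lem:sweep} is a
vertex-weighted form of the estimate behind sphere growing, namely that boundary
divided by volume integrates to a logarithm \citep{LR99,GVY96,ENRS99}. Its proof
also resembles the harmonic sum of \citet{CKR05}. Choosing a center greedily is
not new either. Centers are chosen by volume in \citet{FRT04} and
\citet{Bar04}, and \citet{Ana26} recently used a greedy form of region growing
to approximate cutwidth. Finally, charging a split to the layers
\(\lfloor s/2\rfloor\), for \(s\) in a range of cluster sizes, is taken from the
analysis of recursive Sparsest Cut by \citet{CC17}. None of these results is
used as a black box.

\subsection{Contribution}
The LP roundings above use the spreading constraints to show that a ball of
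small radius has few points. They must then find cheap balls within that radius,
assemble them into partitions, and relate the partitions across scales. Our
observation is that these steps can be skipped. Let a ball \(A\) grow from a
point until it fills the current cluster \(S\). The integral of
\(|S\setminus A|\) over the radius is \emph{equal} to the left side of a
spreading constraint. Comparing it with the integral of boundary over volume
gives a ball with
\[
 |S|\cdot(\text{boundary of }A)\;\le\;
 O(\log n)\cdot|S\setminus A|\cdot(\text{volume of }A).
\]
The left side is the cost of the split. For each point of \(A\), the size of its
cluster drops by \(|S\setminus A|\), so the right side charges a point for
exactly the progress it makes. The split may therefore be arbitrarily
unbalanced. We place volume on points rather than on pairs, so that it is
additive and the charges sum by a direct induction. Starting from the heaviest
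point removes the usual seed volume.

\section{Preliminaries}
Let \(V\) be a set of \(n\ge2\) points with a symmetric \emph{similarity
function} \(\kappa\colon V\times V\to\R_{\ge0}\). In statements about running
time all inputs are rational. We write \([n]\coloneqq\{1,\dots,n\}\) and
\(\kappa(A,B)\coloneqq\sum_{i\in A,\,j\in B}\kappa(i,j)\). Sums over \(\{i,j\}\)
run over unordered pairs of distinct points. A \emph{pseudometric} is a metric
in which distinct points may be at distance zero.

A \emph{hierarchical clustering} of \(S\subseteq V\) is a rooted tree \(T\) with
leaf set \(S\). Its \emph{clusters} are the leaf sets of the subtrees \(T[v]\)
below its nodes \(v\). Writing \(\lca\) for the lowest common ancestor, its cost
is
\[
 \cost(T)\coloneqq\sum_{\{i,j\}\subseteq S}\kappa(i,j)\,
 \bigl|\leaves(T[\lca(i,j)])\bigr|.
\]
If the root has two subtrees \(T_A\) and \(T_B\), with leaf sets \(A\) and
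\(B\), then
\begin{equation}\label{eq:recursion}
 \cost(T)=|S|\,\kappa(A,B)+\cost(T_A)+\cost(T_B).
\end{equation}

\section{Spreading Metrics and Hierarchical Clusterings}
We recall the relaxation of \citet{RP16}, writing \(d_t(i,j)\) for their
variable \(x^t_{ij}\). A solution is a sequence \(d=(d_1,\dots,d_{n-1})\).
\begin{align}
 \min\quad&\val(d)\coloneqq\sum_{t=1}^{n-1}\sum_{\{i,j\}}\kappa(i,j)\,d_t(i,j)
   \tag{LP}\label{lp}\\
 \text{s.t.}\quad&d_t\colon V\times V\to[0,1]\text{ is a pseudometric}
   &&\forall t\in[n-1],\label{eq:metric}\\
 &d_t(i,j)\ge d_{t+1}(i,j)
   &&\forall t\in[n-2],\ i,j\in V,\label{eq:monotone}\\
 &\sum_{j\in S}d_t(i,j)\ge|S|-t
   &&\forall t\in[n-1],\ i\in S\subseteq V.\label{eq:spreading}
\end{align}
The next two facts are known \citep{RP16,CC17}, and their proofs are brief.

\begin{lemma}\label{lem:relaxation}
Every hierarchical clustering \(T\) of \(V\) gives a feasible
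\(\{0,1\}\)-valued solution \(d^T\) of \eqref{lp} with
\(\val(d^T)\le\cost(T)\).
\end{lemma}

\begin{proof}
The maximal clusters of size at most \(t\) partition \(V\). Let \(d^T_t(i,j)\)
be \(0\) if \(i\) and \(j\) lie in the same part, and \(1\) otherwise. This is a
pseudometric. The partitions get coarser as \(t\) grows, which gives
\eqref{eq:monotone}, and the parts have at most \(t\) points, which gives
\eqref{eq:spreading}. Lastly,
\(\sum_t d^T_t(i,j)=|\leaves(T[\lca(i,j)])|-1\).
\end{proof}

\begin{lemma}\label{lem:polytime}
The program \eqref{lp} can be solved in polynomial time.
\end{lemma}

\begin{proof}
Constraint~\eqref{eq:spreading} reads \(\sum_{j\in S}(1-d_t(i,j))\le t\). Its
terms are nonnegative, so the case \(S=V\) implies all others. This leaves
\(O(n^4)\) linear constraints.
\end{proof}

\section{Rounding the LP Relaxation}\label{sec:rounding}
Fix a feasible solution \(d\) of \eqref{lp}. We first distribute its value over
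the points.

\begin{definition}[Volume]
The \emph{volume} in layer \(t\) of a point \(i\) and of a set \(A\subseteq V\)
are
\[
 \mu_t(i)\coloneqq\sum_{j\in V}\kappa(i,j)\,d_t(i,j),
 \qquad
 \mu_t(A)\coloneqq\sum_{i\in A}\mu_t(i).
\]
\end{definition}

Volumes are nonincreasing in \(t\) by \eqref{eq:monotone}, and
\(\sum_t\mu_t(V)=2\val(d)\).

\begin{definition}[Sweep]
Let \(S\subseteq V\) have \(m\ge2\) points. A \emph{sweep} of \(S\) in layer
\(t\) is an ordering \(v_1,\dots,v_m\) of \(S\) in which \(v_1\) maximizes
\(\mu_t\) over \(S\) and the distances \(r_k\coloneqq d_t(v_1,v_k)\) satisfy
\(0=r_1\le\dots\le r_m\). We write \(A_k\coloneqq\{v_1,\dots,v_k\}\).
\end{definition}

The following lemma is the only source of the logarithm.

\begin{lemma}\label{lem:sweep}
If \(\mu_t(S)>0\), then every sweep of \(S\) in layer \(t\) satisfies
\[
 \sum_{k=1}^{m-1}(r_{k+1}-r_k)\,\frac{\kappa(A_k,S\setminus A_k)}{\mu_t(A_k)}
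 \le1+\ln m.
\]
\end{lemma}

\begin{proof}
For \(p<q\), the prefix \(A_k\) separates \(v_p\) from \(v_q\) exactly when
\(p\le k<q\). For these \(k\) we have \(\mu_t(A_k)\ge\mu_t(A_p)\), and the gaps
\(r_{k+1}-r_k\) add up to \(r_q-r_p\le d_t(v_p,v_q)\). So the sum is at most
\[
 \sum_{p<q}\frac{\kappa(v_p,v_q)\,d_t(v_p,v_q)}{\mu_t(A_p)}
 \le\sum_{p=1}^{m}\frac{\mu_t(v_p)}{\mu_t(A_p)}
 \le1+\sum_{p=2}^{m}\ln\frac{\mu_t(A_p)}{\mu_t(A_{p-1})}
 =1+\ln\frac{\mu_t(S)}{\mu_t(v_1)},
\]
where the second step uses \(1-1/z\le\ln z\). By the choice of \(v_1\) we have
\(\mu_t(S)\le m\,\mu_t(v_1)\).
\end{proof}

Algorithm~\ref{algo:rounding} splits each cluster at the best prefix of a single
sweep. In line~\ref{line:choose} we read \(0/0\) as \(0\), and \(c/0\) as
\(\infty\) for \(c>0\).

\begin{algorithm}[!htb]
\DontPrintSemicolon
\KwIn{A nonempty set \(S\subseteq V\)}
\KwOut{A hierarchical clustering \(T_S\) of \(S\)}
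\lIf{\(|S|=1\)}{\Return{a single leaf}}
Let \(m\gets|S|\) and \(t\gets\lfloor m/2\rfloor\), and compute a sweep of \(S\)
in layer \(t\)\;
Let \(A\) be a prefix \(A_k\), \(k\in[m-1]\), that minimizes
\(\dfrac{\kappa(A_k,S\setminus A_k)}{(m-k)\,\mu_t(A_k)}\)\label{line:choose}\;
Compute \(T_A\) and \(T_{S\setminus A}\) recursively\;
\Return{the tree whose root has subtrees \(T_A\) and \(T_{S\setminus A}\)}\;
\caption{Rounding a feasible solution \(d\) of \eqref{lp} by sweep cuts}
\label{algo:rounding}
\end{algorithm}

\begin{lemma}\label{lem:split}
The set \(A\) chosen in line~\ref{line:choose} satisfies
\[
 m\,\kappa(A,S\setminus A)\le2(1+\ln m)\,(m-|A|)\,\mu_{\lfloor m/2\rfloor}(A).
\]
\end{lemma}

\begin{proof}
By constraint~\eqref{eq:spreading} for the set \(S\) and the point \(v_1\),
\begin{equation}\label{eq:progress}
 \sum_{k=1}^{m-1}(r_{k+1}-r_k)(m-k)=\sum_{k=1}^{m}r_k\ge m-t\ge\frac m2 .
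\end{equation}
If \(\mu_t(S)>0\), let \(\lambda\) be the minimum in line~\ref{line:choose}. The
sum in Lemma~\ref{lem:sweep} is at least \(\lambda\) times the left side of
\eqref{eq:progress}. Hence \(\lambda m/2\le1+\ln m\), which is the claim.

If \(\mu_t(S)=0\), then points of \(S\) at positive distance have similarity
zero. By \eqref{eq:progress} some \(k\) has \(r_{k+1}>r_k\), and then
\(\kappa(A_k,S\setminus A_k)=0\). So the chosen cut has weight zero as well.
\end{proof}

Adding up the splits gives the main theorem.

\begin{theorem}\label{thm:main}
For every feasible solution \(d\) of \eqref{lp}, Algorithm~\ref{algo:rounding}
on input \(V\) uses \(O(n^3)\) arithmetic operations and returns a hierarchical
clustering \(T\) with
\[
 \cost(T)\le8(1+\ln n)\val(d).
\]
\end{theorem}

\begin{proof}
Let \(L\coloneqq1+\ln n\). We show by induction on \(m=|S|\) that
\begin{equation}\label{eq:induction}
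 \cost(T_S)\le2L\sum_{s=2}^{m}\mu_{\lfloor s/2\rfloor}(S).
\end{equation}
For \(m=1\) both sides vanish. Otherwise \(S\) is split into the prefix \(A\)
and \(B\coloneqq S\setminus A\). Apply Lemma~\ref{lem:split} to the first term
of \eqref{eq:recursion}, using
\(\mu_{\lfloor m/2\rfloor}\le\mu_{\lfloor s/2\rfloor}\) for \(s\le m\), and
apply the induction hypothesis to the other two terms. This gives
\[
 \frac{\cost(T_S)}{2L}
 \le\sum_{s=|A|+1}^{m}\mu_{\lfloor s/2\rfloor}(A)
   +\sum_{s=2}^{|A|}\mu_{\lfloor s/2\rfloor}(A)
   +\sum_{s=2}^{|B|}\mu_{\lfloor s/2\rfloor}(B)
 \le\sum_{s=2}^{m}\mu_{\lfloor s/2\rfloor}(S),
\]
which proves \eqref{eq:induction}. Each layer occurs at most twice in that sum,
so \(\cost(T_V)\le4L\sum_t\mu_t(V)=8L\val(d)\).

Computing all volumes \(\mu_t(i)\) takes \(O(n^3)\) operations, and each of the
\(n-1\) splits takes \(O(n^2)\).
\end{proof}

\begin{corollary}\label{cor:main}
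There is a deterministic polynomial time algorithm that, given \(V\) and
\(\kappa\), finds a hierarchical clustering whose cost is at most \(8(1+\ln n)\)
times the minimum.
\end{corollary}

\begin{proof}
Find an optimal \(d\) by Lemma~\ref{lem:polytime} and apply
Theorem~\ref{thm:main}. By Lemma~\ref{lem:relaxation}, \(\val(d)\) is at most
the minimum cost.
\end{proof}

\begin{remark}[The integer program]
\citet{RP16} phrase their main theorem in terms of an integer program. We did
not need this program, but their form of the conclusion follows directly. The
program minimizes \(\val(d)\) over \(\{0,1\}\)-valued \(d\) subject to
\eqref{eq:metric}, \eqref{eq:monotone} and, for all \(t\in[n-1]\) and
\(S\subseteq V\),
\begin{align}
 \sum_{i,j\in S}d_t(i,j)&\ge2\qquad\text{if }|S|=t+1,\label{eq:ilp-size}\\
 \sum_{i,j\in S}d_{|S|}(i,j)&\le|S|\Bigl(\sum_{i,j\in S}d_t(i,j)
   +\sum_{i\in S,\,j\notin S}\bigl(1-d_t(i,j)\bigr)\Bigr).\label{eq:ilp-cluster}
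\end{align}
Here the sums are over ordered pairs and \(d_n\coloneqq0\). Let \(\OPT\) be its
optimal value.

A \(\{0,1\}\)-valued pseudometric describes a partition, and both
\eqref{eq:spreading} and \eqref{eq:ilp-size} say that its parts have at most
\(t\) points. So the optimum of \eqref{lp} is at most \(\OPT\), and every
\(d^T\) satisfies \eqref{eq:ilp-size}. It also satisfies
\eqref{eq:ilp-cluster}. Indeed, if \(S\) is a part in layer \(t\), then \(S\) is
a cluster and the left side is zero. Any other nonempty \(S\) meets two parts or
is a proper subset of one. In that case the bracket is at least \(|S|-1\), while
the left side is at most \(|S|(|S|-1)\). Thus the tree \(T\) of
Corollary~\ref{cor:main} gives a feasible solution \(d^T\) of the integer
program with \(\val(d^T)\le8(1+\ln n)\OPT\).
\end{remark}

\section{Generalized Cost Function}
This section is not needed for the main theorem. Let
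\(f\colon\R_{\ge0}\to\R_{\ge0}\) be strictly increasing with \(f(0)=0\). The
generalized cost of \citet{Das16} and the matching objective of \citet{RP16} are
\begin{align*}
 \cost_f(T)&\coloneqq\sum_{\{i,j\}}\kappa(i,j)\,
   f\bigl(|\leaves(T[\lca(i,j)])|\bigr),\\
 \val_f(d)&\coloneqq\sum_{t=1}^{n-1}\bigl(f(t)-f(t-1)\bigr)
   \sum_{\{i,j\}}\kappa(i,j)\,d_t(i,j).
\end{align*}
As in Lemma~\ref{lem:relaxation} we have \(\val_f(d^T)\le\cost_f(T)\), so
minimizing \(\val_f\) subject to \eqref{eq:metric}--\eqref{eq:spreading} is a
relaxation. To round it, we measure progress by the drop in \(f\) instead of the
drop in size.

\begin{theorem}\label{thm:f}
Let \(K\coloneqq\max_{t\in[n-1]}f(2t)/f(t)\). Given \(f(1),\dots,f(2n)\) and a
feasible solution \(d\) of \eqref{lp}, one can find in deterministic polynomial
time a hierarchical clustering \(T\) with
\[
 \cost_f(T)\le16K(1+\ln n)\val_f(d).
\]
\end{theorem}

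\begin{proof}
Put \(g(1)\coloneqq0\) and \(g(s)\coloneqq f(s)\) for \(s\ge2\). For
\(2\le s\le n\), let \(\tau(s)\) be the least positive integer \(t\) with
\(f(2t)\ge f(s)/2\). Then \(\tau\) is nondecreasing and
\(\tau(s)\le\lceil s/2\rceil\le n-1\). Run Algorithm~\ref{algo:rounding} with
\(t=\tau(m)\), and with \(g(m)-g(k)\) in place of \(m-k\).

We claim that \(r_k<1/2\) implies \(g(k)<f(m)/2\). This is clear for \(k=1\).
For \(k\ge2\), constraint~\eqref{eq:spreading} for \(A_k\) and \(v_1\) gives
\(k-t<(k-1)/2\). So \(k\le2(t-1)\), and the claim follows from the minimality of
\(t\). In particular \(r_m\ge1/2\), so the gaps \(r_{k+1}-r_k\) with \(r_k<1/2\)
add up to at least \(1/2\). Hence
\[
 \sum_{k=1}^{m-1}(r_{k+1}-r_k)\bigl(g(m)-g(k)\bigr)\ge\frac{f(m)}4 .
\]
With this in place of \eqref{eq:progress}, and with \(L=1+\ln n\), the proof of
Lemma~\ref{lem:split} gives
\[
 f(m)\,\kappa(A,S\setminus A)
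 \le4L\bigl(g(m)-g(|A|)\bigr)\mu_{\tau(m)}(A)
 \le4L\sum_{s=|A|+1}^{m}\bigl(g(s)-g(s-1)\bigr)\mu_{\tau(s)}(A).
\]
The induction of Theorem~\ref{thm:main} then yields
\(\cost_f(T)\le4L\sum_{s=2}^{n}(g(s)-g(s-1))\,\mu_{\tau(s)}(V)\).

Write \(\mu_t(V)=a_t+\dots+a_{n-1}\) for \(t\in[n-1]\). Then \(a_t\ge0\) and
\(\sum_t a_tf(t)=2\val_f(d)\). For fixed \(t\), the sum of \(g(s)-g(s-1)\) over
all \(s\) with \(\tau(s)\le t\) telescopes to at most \(2f(2t)\le2Kf(t)\).
Therefore \(\cost_f(T)\le8KL\sum_t a_tf(t)=16KL\val_f(d)\).
\end{proof}

This is an \(O(\log n)\) approximation whenever \(f\) is \emph{doubling}, that
is, whenever \(K\) is bounded. Examples are \(x^2\) and \(\log(1+x)\).
\citet[Theorem~5.5]{RP16} state an \(O(\log n)\) bound with no growth condition
on \(f\), and derive it by comparison with the LP value. We do not claim that
statement. The next lemma shows that such a comparison cannot hold for all
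\(f\).

\begin{lemma}
For \(f(x)=e^x-1\), the relaxation has integrality gap \(\Omega(n)\).
\end{lemma}

\begin{proof}
Let \(V=[n]\), and let \(\kappa(i,j)\) be \(1\) if \(|i-j|=1\) and \(0\)
otherwise. Every integral solution separates two neighbors in layer \(n-1\), so
its value is at least \(f(n-1)-f(n-2)=\Omega(e^n)\).

Let \(q\coloneqq\lfloor n^2/4\rfloor\), so that \(\sum_j|i-j|\ge q\) for every
\(i\), and \((n-1)/q\le4/n\). For \(i\ne j\) put \(d_t(i,j)\coloneqq1\) if
\(t<3n/4\), and \(d_t(i,j)\coloneqq(n-t)|i-j|/q\) otherwise. These pseudometrics
are bounded by \(1\), are nonincreasing in \(t\), and satisfy
\(\sum_j d_t(i,j)\ge n-t\). By the proof of Lemma~\ref{lem:polytime} they are
feasible, and
\[
 \val_f(d)\le n\,e^{3n/4}+\frac4n\sum_{k\ge1}k\,e^{n-k}=O(e^n/n).\qedhere
\]
\end{proof}

\section{Discussion}
We have shown that the relaxation of \citet{RP16} can be rounded with one sweep
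per cluster. The argument bounds the total cost directly. It neither uses nor
gives a guarantee for each layer separately, which is the intermediate step in
their approach. Apart from constants, the only loss is the term
\(\ln(\mu_t(S)/\mu_t(v_1))\) in Lemma~\ref{lem:sweep}. It would be interesting
to know whether allowing unbalanced splits in the same way also shortens the
proof of the \(O(\sqrt{\log n})\) bound for the semidefinite relaxation of
\citet{CC17}.

\end{document}
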